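# SSOR-like method for augmented systems with random and arbitrary order of sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSOR-like method applies a forward sweep and then a backward sweep. This paper determines the cost of choosing the order anew in every iteration. We assume a symmetric positive definite leading block, exact inner solves and constant parameters with positive step lengths. Rates are worst-case over systems whose preconditioned Schur complement has condition number $\kappa$. As $\kappa\to\infty$, the optimal rate has order $\kappa^{-3/5}$ if a fair coin decides the order, and $\kappa^{-3/4}$ in the worst order, against $\kappa^{-1/2}$ in fixed order. If the sweeps are symmetrized a fixed number $\ell\ge0$ of times, the two exponents are $(\ell+2)/(2\ell+3)$ and $(\ell+2)/(2\ell+2)$. Except for unsymmetrized sweeps in the worst order, we also find the sharp constants and all asymptotically optimal parameters.

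*AMS Mathematics Subject Classification:* 65F10, 37H15.

*Key words and phrases:* Augmented system, SSOR-like method, random ordering, optimal parameters, joint spectral radius.

## 1. Introduction

Consider the augmented system

$$\begin{pmatrix}A&B\\-B^\top&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b_1\\-b_2\end{pmatrix},\tag{1.1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. Such systems describe Stokes flow and equality constrained quadratic programs. Let $Q$ be a symmetric positive definite preconditioner. Denote the extreme eigenvalues of $Q^{-1}B^\top A^{-1}B$ by $\mu_{\min}$ and $\mu_{\max}$, and put $\kappa=\mu_{\max}/\mu_{\min}$.

Golub, Wu and Yuan [2] introduced the SOR-like method for (1.1). Bai, Parlett and Wang [3] added a parameter and obtained the optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Wu, Huang and Zhao [4] studied a symmetric version. Liang, Dai and Wang [1] extended it to the SSOR-like method, in which $Q$ is divided between the two sweeps in proportions $\alpha$ and $1-\alpha$. Variants with more parameters were optimized in [5, 6], and the related alternating gradient method for games was analysed in [7]. All these works fix the order of the updates.

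For minimization problems, random reordering can improve worst-case bounds; see Oswald and Zhou [8] and Li and Sun [9]. Sun, Luo and Ye [10] proved convergence of the expected iterates of randomly permuted ADMM for linear systems, with the multiplier always updated last. These results do not cover an exchange of the updates of $x$ and $y$.

In this paper we ask: *how fast can the SSOR-like method be if the forward sweep does not always come first?* We have not found this question in the literature. Table 1 gives the first cases of the answer, which is Theorem 4.1. In fixed order, symmetrization does not change the exponent of $\kappa$. In random or arbitrary order it improves the exponent, and so does every further symmetrization.

**Table 1.** Optimal worst-case rate per sweep as $\kappa\to\infty$, for constant parameters satisfying (2.1)

| Order | SOR-like ($\ell=0$) | SSOR-like ($\ell=1$) |
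|---|---|---|
| fixed (known) | $2\kappa^{-1/2}$ | $\kappa^{-1/2}$ |
| random, almost sure | $\kappa^{-2/3}$ | $(8/27)^{1/5}\kappa^{-3/5}$ |
| random, root mean square | $2^{-1/3}\kappa^{-2/3}$ | $(4/27)^{1/5}\kappa^{-3/5}$ |
| worst | $\Theta(\kappa^{-1})$ | $(\pi/\sqrt{27})^{1/2}\kappa^{-3/4}$ |

Several of our tools come from other fields. That symmetrization cancels the leading dependence on order goes back to Strang [11]; see [12] for a recent use in stochastic gradient methods. Lemma 2.1 is a form of the Thue–Morse trace map [13]. Lemma 3.1 uses the phase averaging of Pastur and Figotin [14], developed near band edges in [15, 16]. We prove the version needed here, which covers all moments and the worst order. Lemma 4.1 uses the subharmonicity of the Lyapunov exponent [17].

Section 2 defines the method and derives a functional equation. Section 3 gives convergence conditions and growth estimates. Section 4 finds the optimal parameters, and Section 5 contains an example.

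## 2. The SSOR-like method with variable order

We use the splitting $D-L-U$ of [1], with $Q$ replaced by $Q/\tau$ so that its scale can also be optimized:

$$D=\begin{pmatrix}A&0\\0&Q/\tau\end{pmatrix},\quad L=\begin{pmatrix}0&0\\B^\top&\alpha Q/\tau\end{pmatrix},\quad U=\begin{pmatrix}0&-B\\0&\beta Q/\tau\end{pmatrix},\quad \alpha+\beta=1.$$

The forward sweep performs

$$x\leftarrow(1-\omega)x+\omega A^{-1}(b_1-By),\qquad\text{then}\qquad y\leftarrow y+\frac{\tau\omega}{1-\omega\alpha}Q^{-1}(B^\top x-b_2).$$

The backward sweep performs these updates in reverse order, with $\beta$ in place of $\alpha$. Denote the two iteration matrices by $\mathcal L$ and $\mathcal U$. Throughout we assume

$$0<\omega<2,\qquad(1-\omega\alpha)(1-\omega\beta)>0,\qquad\tau>0.\tag{2.1}$$

The first two conditions are part of the fixed-order convergence criterion [1, Theorem 3.1]. They make all step lengths positive.

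Define

$$S_0^+=\mathcal L,\quad S_0^-=\mathcal U,\qquad S_{\ell+1}^+=S_\ell^+S_\ell^-,\quad S_{\ell+1}^-=S_\ell^-S_\ell^+.$$

Each iteration of the *method of level $\ell$* applies either $S_\ell^+$ or $S_\ell^-$, and costs $2^\ell$ sweeps. At level 1 the choice is between the SSOR-like matrix $\mathcal{UL}$ and its mirror image $\mathcal{LU}$.

Put

$$\gamma=1-\omega,\qquad\delta=\frac{\omega(\alpha-\beta)}{2-\omega},\qquad h=\frac{2\tau\mu_{\min}\omega^2}{(2-\omega)(1-\delta^2)}.$$

Since $1-\omega\alpha=(1-\omega/2)(1-\delta)$ and $1-\omega\beta=(1-\omega/2)(1+\delta)$, condition (2.1) says that $0<\omega<2$, $|\delta|<1$ and $h>0$.

Let $Q^{-1}B^\top A^{-1}Bv=\mu v$, and set

$$t=h\mu/\mu_{\min}\in[h,\kappa h],\qquad t_\pm=(1\pm\delta)t.$$

The errors $(-\omega uA^{-1}Bv,\ yv)$, with scalars $u$ and $y$, form an invariant plane. In the coordinates $(u,y)$,

$$\mathcal L=Y(t_+)X,\quad\mathcal U=XY(t_-),\qquad X=\begin{pmatrix}\gamma&1\\0&1\end{pmatrix},\quad Y(s)=\begin{pmatrix}1&0\\-s&1\end{pmatrix}.\tag{2.2}$$

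The whole space is the direct sum of $n$ such planes and of $\ker B^\top\times\{0\}$. On the last summand both sweeps act as multiplication by $\gamma$. From now on $S_\ell^\pm$ denote the $2\times2$ blocks.

Let $\Pi_k=S_\ell^{\varepsilon_k}\cdots S_\ell^{\varepsilon_1}$, where the $\varepsilon_i$ are independent fair signs. For a random variable $f$ write

$$\mathbb M_0[f]=\mathbb Ef,\qquad\mathbb M_p[f]=p^{-1}\log\mathbb Ee^{pf}\quad(0<p<\infty),\qquad\mathbb M_\infty[f]=\max f.$$

The growth exponent per sweep is

$$\Gamma_p(t)=\lim_{k\to\infty}\frac{\mathbb M_p[\log\|\Pi_k\|]}{2^\ell k}.$$

The limit exists by subadditivity and does not depend on the norm. By the Furstenberg–Kesten theorem [18], $(2^\ell k)^{-1}\log\|\Pi_k\|\to\Gamma_0$ almost surely. The value $p=2$ describes the root mean square error. The value $p=\infty$ describes the worst order, that is, the joint spectral radius. Each sweep has determinant $\gamma$, so

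$$\tfrac12\log|\gamma|\le\Gamma_0\le\Gamma_p\le\Gamma_\infty.\tag{2.3}$$

In particular, the exponent of the full iteration is the largest exponent of its planes. Any $t\in[h,\kappa h]$ occurs for some system with the given $\mu_{\min}$ and $\mu_{\max}$. The worst-case rate and the optimal rate are therefore

$$r=-\sup_{h\le t\le\kappa h}\Gamma_p(t),\qquad r^*_{\ell,p}(\kappa)=\sup_{\omega,\delta,h}r.$$

Write $S_\ell^\pm=M\pm N$, and set

$$\Delta=\gamma^{2^\ell},\quad T=\operatorname{tr}M,\quad Z=M-\tfrac T2I,\quad\sigma=\det Z,\quad\nu=-\det N.$$

A subscript shows the level when necessary.

**Lemma 2.1.** *At every level, $\operatorname{tr}(\operatorname{adj}(M)N)=0$ and $\det M=\Delta+\nu=\sigma+T^2/4$. At the first two levels,*

$$T_0=1+\gamma-t,\qquad\operatorname{tr}N_0=-\delta t,\qquad\nu_0=\tfrac14(1-\delta^2)t^2,$$

$$T_1=1+\gamma^2-2(1+\gamma)t,\qquad\nu_1=t^2\Big[\gamma\delta^2+\tfrac14(1-\delta^2)\big(2(1+\gamma)t-\omega^2\big)\Big].\tag{2.4}$$

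*If $\ell\ge1$ or $\delta=0$, then $\operatorname{tr}N=0$, $NZ=-ZN$, and*

$$T_{\ell+1}=2\Delta_\ell-4\sigma_\ell,\qquad\sigma_{\ell+1}=T_\ell^2\sigma_\ell,\qquad\nu_{\ell+1}=4\sigma_\ell\nu_\ell.\tag{2.5}$$

*Proof.* The first assertion follows from

$$\Delta=\det(M\pm N)=\det M+\det N\pm\operatorname{tr}(\operatorname{adj}(M)N).$$

Multiplying out (2.2) gives the traces, together with

$$2N_0=\begin{pmatrix}t_-&0\\t_--\gamma t_+&-t_+\end{pmatrix},\qquad 2N_1=\begin{pmatrix}\gamma t_+-t_-&2t\\\omega(\gamma t_+-t_-)+(1+\gamma)t_+t_-&t_--\gamma t_+\end{pmatrix}.$$

These matrices yield $\nu_0$ and $\nu_1$.

For $\ell\ge1$ the matrix $2N$ is a commutator, so it is traceless. If $\operatorname{tr}N=0$, the first assertion gives $\operatorname{tr}(ZN)=0$. For traceless $2\times2$ matrices this implies $NZ=-ZN$. Also $N^2=\nu I$ and $Z^2=-\sigma I$. Hence

$$M_{\ell+1}=M^2-N^2=(\Delta-2\sigma)I+TZ,\qquad N_{\ell+1}=NM-MN=2NZ,$$

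and (2.5) follows. □

**Remark 2.1.** In fixed order the SSOR-like eigenvalues satisfy $\lambda^2-T_1\lambda+\gamma^2=0$, which is the functional equation of [1]. Once $\omega$ and $h$ are given, it does not involve $\delta$. Thus a change of $\alpha$ can be undone by rescaling $Q$. In random order this fails, because $\nu_1$ depends on $\delta$.

Second moments evolve under the operator $\mathcal E(\Sigma)=M\Sigma M^\top+N\Sigma N^\top$ on symmetric $2\times2$ matrices.

**Theorem 2.1.** *If $\ell\ge1$ or $\delta=0$, the characteristic equation of $\mathcal E$ is*

$$(\lambda-\Delta-2\nu)\big[(\lambda+\Delta)(\lambda+\Delta+2\nu)-T^2\lambda\big]=0.\tag{2.6}$$

*Proof.* The substitution $P=\Sigma\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ turns $\mathcal E$ into the map $P\mapsto MP\operatorname{adj}(M)-NPN$ on traceless matrices. If $\sigma\nu\ne0$, then $Z,N,ZN$ form a basis, and by Lemma 2.1

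$$\begin{aligned}Z&\mapsto(\Delta+2\nu)Z,\\N&\mapsto(T^2/4-\sigma-\nu)N+T\,ZN,\\ZN&\mapsto-T\sigma N+(T^2/4-\sigma+\nu)ZN.\end{aligned}$$

The block on $N,ZN$ has trace $T^2-2\Delta-2\nu$ and determinant $(\Delta+\nu)^2-\nu^2$. This gives (2.6).

For fixed $\delta$, the product $\sigma\nu$ is a polynomial in $(\omega,t)$. It is positive for $\omega=0$ and small $t>0$, so it is not identically zero. The case $\sigma\nu=0$ follows by continuity. □

## 3. The convergence analysis

We begin with an exact criterion.

**Theorem 3.1.** *Assume (2.1), and let $\ell\ge1$ or $\alpha=\frac12$. The method of level $\ell$ in random order converges in mean square from every initial vector if and only if*

$$\Delta+2\nu<1\qquad\text{and}\qquad T^2<(1+\Delta)(1+\Delta+2\nu)\tag{3.1}$$

*for every eigenvalue $\mu$ of $Q^{-1}B^\top A^{-1}B$.*

*Proof.* We have $\mathbb E\|\Pi_k\|_F^2=\operatorname{tr}\mathcal E^k(I)$. The operator $\mathcal E$ preserves the positive semidefinite cone, and $I$ is an interior point of this cone. So convergence is equivalent to $\rho(\mathcal E)<1$. By the Perron–Frobenius theorem for cones, $\rho(\mathcal E)$ is an eigenvalue. Thus convergence means that (2.6) has no root in $[1,\infty)$, and this implies (3.1).

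Conversely, assume (3.1). The quadratic factor is positive at $1$, so if one of its roots lies in $[1,\infty)$, both do. But their product $\Delta(\Delta+2\nu)$ is less than $1$. This is clear if $\Delta\ge0$. If $\Delta<0$, then $\ell=0$ and $\nu\ge0$, and the product is at most $\Delta^2$. □

By Remark 2.1, the fixed-order SSOR-like method attains the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ at

$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa h=\frac{1+\gamma}2.\tag{3.2}$$

**Corollary 3.1.** *If $\kappa>(13+3\sqrt{17})/2\approx12.7$, the SSOR-like method with parameters (3.2) diverges in mean square in random order, for every $\delta\in(-1,1)$.*

*Proof.* At $t=\kappa h$, formula (2.4) gives $\nu_1=\gamma(1+\gamma)^2/4$. The root $\gamma^2+2\nu_1$ of (2.6) exceeds $1$ exactly when $\gamma^2+3\gamma>2$. This is the stated condition on $\kappa$. □

New parameters are therefore needed. To find them we estimate $\Gamma_p$ in two ranges of $t$. From now on $\ell$ and $p$ are fixed, and asymptotic notation refers to sequences of the other parameters. Define

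$$(d,\ j,\ K)=\begin{cases}\big(\ell+2,\ \ 1,\ \ (2+p)\,2^{\ell^2-4}\big),&0\le p<\infty,\\[3pt]\big(\frac{\ell+2}2,\ \ \frac12,\ \ \pi^{-1}2^{\ell(\ell-1)/2}\big),&p=\infty.\end{cases}\tag{3.3}$$

**Lemma 3.1.** *Let $t\to0^+$ and $\omega^2/t\to0$. If $(\ell,p)=(0,\infty)$, assume also $\delta\to0$. Then*

$$\Gamma_p(t)=\tfrac12\log\gamma+(1+o(1))\,K\,t^d\,(1+\delta^2/t)^j.\tag{3.4}$$

*Proof.* **Step 1: normal form.** Lemma 2.1 gives $\sigma_0\sim t$, $\sigma_1\sim4t$ and $\nu_1\sim t^2(t+\delta^2)$. By (2.5), $T_\ell\to2$ and $\sigma_\ell\sim4^\ell t$. So $M$ has eigenvalues $Re^{\pm i\phi}$, where

$$R^2=\Delta+\nu\to1,\qquad R^2\sin^2\phi=\sigma,\qquad\phi\sim2^\ell\sqrt t.$$

Identify the plane with $\mathbb C$ so that $Mz=Re^{i\phi}z$. The real-linear map $M^{-1}N$ is traceless, so it has the form $z\mapsto i\xi z+\zeta\bar z$ with $\xi$ real. Put $\eta=|\zeta|$. Computing $\det(M^{-1}N)$ and $\operatorname{tr}N$, we find

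$$\eta^2-\xi^2=\nu/R^2,\qquad\xi^2=(\operatorname{tr}N)^2/(4\sigma).$$

For $\ell=0$ we insert $\nu_0$ and $\operatorname{tr}N_0$. For $\ell\ge1$ we have $\xi=0$ and use (2.5). In both cases, eventually $|\xi|\le\eta$, and

$$\eta^2\sim2^{\ell(\ell+1)-2}\,t^{\ell+1}(t+\delta^2).\tag{3.5}$$

Hence $\eta=O(\phi)$, and $\eta=o(\phi)$ if $\ell\ge1$ or $\delta\to0$. From $\Delta=R^2(1+\xi^2-\eta^2)$ we get

$$\log R=\tfrac12\log\Delta+\tfrac12(\eta^2-\xi^2)+O(\eta^4).\tag{3.6}$$

For $z=|z|e^{i\psi}$ the two iterations are

$$S_\ell^\pm z=Re^{i\phi}(1\pm w)z,\qquad w=w(\psi)=i\xi+\zeta e^{-2i\psi}.$$

**Step 2: a test function.** Let $G$ be a $\pi$-periodic function with Lipschitz derivative. Put

$$V(z)=\log|z|+G(\psi),\qquad f_\pm(z)=V(S_\ell^\pm z)-V(z).$$

We claim that if $c_-\le\mathbb M_p[f_\pm(z)]\le c_+$ for all $z\ne0$, then $c_-\le2^\ell\Gamma_p\le c_+$.

For $p>0$, conditioning on the earlier signs gives $kc_-\le\mathbb M_p[V(\Pi_kz)-V(z)]\le kc_+$. For $p=0$, the difference $V(\Pi_kz)-V(z)$ is a sum of $k$ conditional means and a martingale with bounded increments, and the martingale is $o(k)$ almost surely. The claim follows because $G$ is bounded and $\|\Pi_k\|$ is comparable to $|\Pi_ke_1|+|\Pi_ke_2|$ for a basis $e_1,e_2$.

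Let $g=\sup|G'|+\operatorname{Lip}(G')$. We have

$$f_\pm=\log R+\log|1\pm w|+G\big(\psi+\phi+\arg(1\pm w)\big)-G(\psi).$$

The two angles $\arg(1\pm w)$ are $O(\eta)$, and their sum is $O(\eta^2)$. Hence, uniformly in $\psi$,

$$\begin{aligned}\bar f&:=\tfrac12(f_++f_-)=\log R-\tfrac12\operatorname{Re}(w^2)+\phi G'(\psi)+O(\eta^4+\phi^2g),\\\tilde f&:=\tfrac12(f_+-f_-)=\operatorname{Re}w+O(\eta^3+\eta g).\end{aligned}$$

**Step 3: $p<\infty$.** For $p>0$ we have $\mathbb M_p[f_\pm]=\bar f+p^{-1}\log\cosh(p\tilde f)$. So for all finite $p\ge0$,

$$\mathbb M_p[f_\pm]=\bar f+\tfrac p2\tilde f^{\,2}+O(\tilde f^{\,4}).$$

The function $F(\psi)=-\frac12\operatorname{Re}(w^2)+\frac p2(\operatorname{Re}w)^2$ has mean $\bar F=\frac12\xi^2+\frac p4\eta^2$. Choose $G$ with $\phi G'=\bar F-F$. Then $G$ is periodic and $g=O(\eta^2/\phi)$. Step 2 and (3.6) give

$$2^\ell\Gamma_p=\tfrac12\log\Delta+\tfrac{2+p}4\eta^2+O(\eta^2\phi).$$

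**Step 4: $p=\infty$.** Now $\mathbb M_\infty[f_\pm]=\bar f+|\tilde f|$. The function $F=|\operatorname{Re}w|=\eta|\cos(2\psi-\arg\zeta)|$ has mean $\bar F=2\eta/\pi$. Again choose $\phi G'=\bar F-F$, so that $g=O(\eta/\phi)$. Then

$$2^\ell\Gamma_\infty=\tfrac12\log\Delta+\tfrac2\pi\eta+O(\eta\phi+\eta^2/\phi).$$

The remainder is $o(\eta)$ under our hypotheses. In both cases (3.5) yields (3.4). □

**Lemma 3.2.** *Let $\omega\to0$, $\delta\to0$ and $t/\omega^2\to c\in(0,\infty)$. Then*

$$\Gamma_p(t)=-\omega\big(\chi(c)+o(1)\big),\qquad\chi(c)=\tfrac12-\operatorname{Re}\sqrt{\tfrac14-c}.$$

*Proof.* In the coordinates $(\omega u,y)$, both sweeps equal $I+\omega H+o(\omega)$ with $H=\left(\begin{smallmatrix}-1&1\\-c&0\end{smallmatrix}\right)$. The largest real part of an eigenvalue of $H$ is $-\chi$. For each $\epsilon>0$ there is an inner product with $\langle Hv,v\rangle\le(-\chi+\epsilon)\langle v,v\rangle$. In it, both sweeps have norm at most $1-(\chi-\epsilon)\omega+o(\omega)$. This proves the upper bound.

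For $c\ge\frac14$ the lower bound is (2.3). For $c<\frac14$, in an eigenbasis of $H$, both sweeps equal

$$\operatorname{diag}\big(1-\chi\omega,\ 1-(1-\chi)\omega\big)+o(\omega).$$

Since $\chi<\frac12$, they eventually preserve the set $|v_2|\le|v_1|$. On this set they multiply $|v_1|$ by at least $1-\chi\omega-o(\omega)$. □

## 4. The optimal relaxation factor

The last two lemmas concern small $\omega$ and $t$. We first show that all other parameters are too slow to be optimal.

**Lemma 4.1.** *Consider parameters satisfying (2.1) along a sequence with $\kappa\to\infty$ and $\kappa r\to\infty$. Then eventually*

$$r\le8h/\omega,\tag{4.1}$$

*and moreover $\omega\to0$, $\kappa h\to0$ and $\omega^2/(\kappa h)\to0$.*

*Proof.* **Step 1: $h=O(1/\kappa)$.** Fix $\omega$ and $\delta$, and regard $t$ as a complex variable. We first bound $\Gamma_0(-1)$ from below.

Take the cone $\{u,y\ge0\}$ if $\gamma\ge0$, and the cone $\{0\le u\le y\}$ if $\gamma<0$. The matrices $X$ and $Y(-s)$, $s\ge0$, preserve this cone and never decrease $y$ on it.

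For $s\ge1$, the product $Y(-s)XY(-s)$ multiplies $y$ by at least $3/2$. Indeed, if $u\ge y/2$, the first $Y(-s)$ does so. Otherwise $u<y/2$ still holds after that factor. Then $X$ produces $u\ge y/2$, and the second $Y(-s)$ does so.

At $t=-1$ one of $t_\pm$ is at most $-1$, so one of $\mathcal{LL}$ and $\mathcal{UU}$ contains such a product. The words $S_\ell^+$ and $S_\ell^-$ differ by exchanging the letters $\mathcal L$ and $\mathcal U$. Hence the required pair occurs with probability $1/4$ at the junction of iterations $2i-1$ and $2i$. Starting from $(0,1)$, we obtain

$$\Gamma_0(-1)\ge2^{-\ell-3}\log(3/2).$$

For a submultiplicative norm, the functions $(2^\ell k)^{-1}\mathbb E\log\|\Pi_k\|$ are subharmonic in $t$ and decrease along $k=1,2,4,\dots$. So $\Gamma_0$ is subharmonic. Each sweep is affine in $t$, so $\Gamma_0(t)\le\log^+|t|+O(1)$. Also $\Gamma_0\le-r\le0$ on $[h,\kappa h]$.

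By the maximum principle, a subharmonic function with these two bounds is at most the Green function of $\mathbb C\setminus[h,\kappa h]$ with pole at infinity. This is the Bernstein–Walsh inequality [19]. At $t=-1$ it gives

$$2^{-\ell-3}\log\frac32\le\operatorname{arccosh}\Big(1+\frac{2(1+h)}{(\kappa-1)h}\Big).$$

Therefore $h=O(1/\kappa)$. In particular we may assume $h\le1/32$.

**Step 2: proof of (4.1).** Take $t=h$. Any product of sweeps is an alternating string of factors $X$, one per sweep, and factors $Y(s)$ with $0\le s\le2h$. Start from $(0,1)$, and write

$$y'=y-su,\qquad u'=\gamma u+y'$$

for the effect of $Y(s)$ followed by $X$. There are four cases.

* *$\gamma\ge0$ and $h\le\omega^2/8$.* If $0\le u\le2y/\omega$, then $y'\ge(1-4h/\omega)y\ge(1-\omega/2)y$. Since $\gamma\le(1-\omega/2)^2$, we again have $0\le u'\le2y'/\omega$. Thus $r\le-\log(1-4h/\omega)\le8h/\omega$.
* *$\gamma\ge0$ and $h>\omega^2/8$.* Then $\omega<1/2$, and (2.3) gives $r\le\omega<8h/\omega$.
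* *$\gamma<0$ and $2h\le1+\gamma$.* If $0\le u\le y$, then $y'\ge(1-2h)y$ and $0\le u'\le y'$. Thus $r\le-\log(1-2h)\le4h\le8h/\omega$.
* *$\gamma<0$ and $2h>1+\gamma$.* Then (2.3) gives $r\le-\frac12\log(1-2h)\le8h/\omega$.

**Step 3.** By Steps 1 and 2,

$$\omega\le\frac{8h}r=O\Big(\frac1{\kappa r}\Big)\to0,\qquad\frac{\omega^2}{\kappa h}\le\frac{64h}{\kappa r^2}=O\Big(\frac1{(\kappa r)^2}\Big)\to0.$$

Suppose that $\kappa h$ stays away from zero along a subsequence. Then $t=\max\{h,\omega^{1/(2\ell+4)}\}$ eventually lies in $[h,\kappa h]$, while $t\to0$ and $\omega^2/t\to0$. Lemma 3.1 with $p=0$ gives $\Gamma_0(t)\ge-\omega+c\sqrt\omega>0$ eventually, for some constant $c>0$. This contradicts $r>0$. □

**Theorem 4.1.** *Fix an integer $\ell\ge0$ and $p\in[0,\infty]$. Let the parameters range over (2.1), and let $\kappa\to\infty$.*

*Case I. If $(\ell,p)\ne(0,\infty)$, then, with $d$ and $K$ from (3.3),*

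$$r^*_{\ell,p}(\kappa)\sim C\kappa^{-\vartheta},\qquad\vartheta=\frac d{2d-1},\qquad C=\left(\frac{(d-1)^{d-1}}{2Kd^d}\right)^{1/(2d-1)}.$$

*A choice of parameters has rate $r\sim C\kappa^{-\vartheta}$ if and only if*

$$\omega\sim\frac{2d-1}{d-1}\,C\kappa^{-\vartheta},\qquad\tau\mu_{\min}\to\frac{d(d-1)}{(2d-1)^2},\qquad\delta=o\big(\kappa^{-1/(4d-2)}\big).\tag{4.2}$$

*In particular, $\alpha=\beta=\frac12$ is asymptotically optimal.*

*Case II. If $(\ell,p)=(0,\infty)$, then $r^*_{0,\infty}(\kappa)=\Theta(\kappa^{-1})$.*

*Proof.* **Case I, attainment.** Here $d>1$, so $\frac12<\vartheta<1$. Put $r_0=C\kappa^{-\vartheta}$. By the definition of $h$, condition (4.2) is equivalent to

$$\omega\sim\frac{2d-1}{d-1}r_0,\qquad h\sim\frac d{d-1}r_0^2,\qquad\delta^2=o(\kappa h).\tag{4.3}$$

Assume (4.3). Then $\kappa h\to0$, and the definition of $C$ gives $K(\kappa h)^d\sim r_0/(2d-2)$. Also

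$$h/\omega^2\to c_0=\frac{d(d-1)}{(2d-1)^2},\qquad\chi(c_0)=\frac{d-1}{2d-1}.$$

So $\Gamma_p(h)\sim-r_0$ by Lemma 3.2.

Take any sequence $t\in[h,\kappa h]$, and pass to a subsequence with $t/\omega^2\to c\in[c_0,\infty]$. If $c<\infty$, Lemma 3.2 gives $\Gamma_p(t)\le-(1+o(1))r_0$, because $\chi$ is nondecreasing. If $c=\infty$, we apply Lemma 3.1. The function $t^{d-j}(t+\delta^2)^j$ increases with $t$, so

$$\Gamma_p(t)\le\Big(-\frac{2d-1}{2d-2}+\frac1{2d-2}+o(1)\Big)r_0=-(1+o(1))r_0.$$

Hence $r\sim r_0$.

**Case I, optimality.** Consider any parameters with $\liminf\kappa^\vartheta r>0$. Then $\kappa r\to\infty$, so Lemma 4.1 allows us to apply Lemma 3.1 at $t=\kappa h$. This gives

$$r+(1+o(1))K(\kappa h)^d\Big(1+\frac{\delta^2}{\kappa h}\Big)^j\le(1+o(1))\frac\omega2.\tag{4.4}$$

Thus $r=O(\omega)$ and $(\kappa h)^d=O(\omega)$. By (4.1), $h\ge r\omega/8$. It follows that $(\kappa r)^d\omega^{d-1}=O(1)$, and hence $\omega=O(\kappa^{-\vartheta})$. Combining these bounds,

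$$r\asymp\omega\asymp(\kappa h)^d\asymp\kappa^{-\vartheta},\qquad h\asymp\kappa^{-2\vartheta}.$$

Now (4.4) shows that $\delta^2=O(\kappa h)$, so $\delta\to0$.

Pass to a subsequence on which $\kappa^\vartheta r$, $\kappa^\vartheta\omega$, $\kappa^{2\vartheta}h$ and $\delta^2/(\kappa h)$ converge. Call the limits $\bar r,\bar\omega,\bar h>0$ and $b\ge0$.

Lemma 3.2 at $t=h$ gives $\bar r/\bar\omega\le\chi(\bar h/\bar\omega^2)\le\frac12$. Since $\chi(c)(1-\chi(c))\le c$, we obtain

$$\bar h\ge\bar r(\bar\omega-\bar r).$$

The limit of (4.4) is

$$\bar r+K\bar h^d(1+b)^j\le\bar\omega/2.$$

Put $a=\bar\omega/\bar r-1\ge1$. The last two inequalities imply

$$\bar r^{\,2d-1}\le\frac{a-1}{2Ka^d}\le\frac{(d-1)^{d-1}}{2Kd^d}=C^{2d-1}.$$

Equality throughout requires $a=d/(d-1)$, $\bar h=a\bar r^2$ and $b=0$. Every subsequence has a further subsequence of this kind. Therefore $\limsup\kappa^\vartheta r\le C$, and $r\sim r_0$ forces (4.3).

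**Case II.** Take $\omega=1$, $\delta=0$ and $h=1/(2\kappa)$. Each factor $X$ sets $u=y$. Between consecutive factors $X$, the variable $y$ is multiplied by $1-s\in[0,e^{-s}]$, where $s\in\{0,t,2t\}$. Over $k$ sweeps these values of $s$ add up to at least $(k-2)t$. Hence $\Gamma_\infty(t)\le-t$, and $r\ge1/(2\kappa)$.

Conversely, suppose that $\kappa r\to\infty$ along some sequence. By Lemma 4.1, $t=\kappa h$ satisfies $t\to0$ and $\omega^2/t\to0$. Pass to a subsequence on which $\delta$ converges. If the limit is zero, apply Lemma 3.1 with $p=\infty$. Otherwise apply it with $p=0$ and use (2.3). In both cases, eventually,

$$0>\Gamma_\infty(\kappa h)\ge\tfrac12\log\gamma+c\,\kappa h$$

for some constant $c>0$. So $\kappa h=O(\omega)$, and (4.1) gives $r=O(1/\kappa)$. This is a contradiction. □

The same estimates show that an unbalanced splitting costs at least one level of symmetrization.

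**Corollary 4.1.** *Fix $\ell\ge0$, $p<\infty$ and $\delta_0\in(0,1)$. Among parameters satisfying (2.1) and $|\delta|\ge\delta_0$, the best rate is at most $O(\kappa^{-(\ell+1)/(2\ell+1)})$.*

*Proof.* Otherwise $\kappa^{\ell+1}r^{2\ell+1}\to\infty$ along some sequence, and then $\kappa r\to\infty$. So (4.4) holds, and it gives $(\kappa h)^{\ell+1}=O(\omega)$ and $r=O(\omega)$. By (4.1), $(\kappa r)^{\ell+1}\omega^\ell=O(1)$. Thus $\kappa^{\ell+1}r^{2\ell+1}=O(1)$, a contradiction. □

## 5. Numerical example

Take $A=Q=I_2$ and $B=\operatorname{diag}(1,\sqrt\kappa)$, with $\kappa=4^{1/3}10^5/3\approx52913$. For $\ell=1$ and $p=2$, Theorem 4.1 predicts the rate $10^{-3}$ at $\omega=0.0025$, $h=1.5\times10^{-6}$ and $\delta=0$. The entries of Table 2 are evaluated from (2.4) and (2.6); no simulation is involved.

**Table 2.** Rates per sweep of the SSOR-like method

| Parameters | Fixed order | Largest root of (2.6) | Random order, $p=2$ |
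|---|---|---|---|
| (3.2), any $\delta$ | $4.35\times10^{-3}$ | $2.948$ | diverges |
| predicted $\omega,h$; $\delta=0$ | $0.998\times10^{-3}$ | $0.996018$ | $0.998\times10^{-3}$ |
| predicted $\omega,h$; $\delta=0.5$ | $0.998\times10^{-3}$ | $0.998897$ | $0.276\times10^{-3}$ |
| predicted $\omega,h$; $\delta=0.8$ | $0.998\times10^{-3}$ | $1.003409$ | diverges |

The second row agrees with the prediction to within $0.3\%$. The last three rows have the same eigenvalues in fixed order, but their behaviour in random order ranges from the predicted rate to divergence.

## 6. Conclusions

For exact inner solves and constant parameters satisfying (2.1), we have found the order of the optimal worst-case rate in random and in arbitrary order, at every fixed level of symmetrization. No fixed level retains the rate $\kappa^{-1/2}$, but the exponents decrease to $1/2$ as the level grows. The parameter $\alpha$, which only rescales $Q$ as far as the fixed-order spectrum is concerned, can change the exponent in random order. The sharp constant and the asymptotically optimal parameters are determined in every case except single sweeps in the worst order, where only the order $\kappa^{-1}$ is proved.
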